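# Singular States of Solenoidal Controls in Coefficients for the Anisotropic $p$-Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the anisotropic $p$-Laplace equation whose matrix of coefficients is a solenoidal control, and we ask whether this constraint improves the regularity exponents of De Giorgi and Meyers. Let $N\ge3$, $1<p<\infty$ and $r>p$. We construct a diagonal divergence-free matrix, with diagonal entries in $\{1,K\}$ for a large $K$, and a weak solution whose gradient is not in $L^r_{loc}$. If $p\le N$, the solution can also be made to fail Hölder continuity of any prescribed order. For $p=2$, the phenomena found by Meyers and by Safonov therefore occur for a single equation that is in divergence and nondivergence form at once. For $p\ge2$, we also show that such singular functions can be optimal states of a coupled system of Hammerstein type.

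## 1. Introduction

The purpose of this paper is to study the local regularity of states in an optimal control problem of Kupenko and Manzo [9]. The problem is to find

$$\int_\Omega|z-z_d|^p\,dx\longrightarrow\inf\tag{1.1}$$

subject to

$$z+BF(y,z)=g\quad\text{in }\Omega,\tag{1.2}$$

$$-\operatorname{div}\big(\mathcal U(x)[(\nabla y)^{p-2}]\nabla y\big)+|y|^{p-2}y=f,\qquad y\in W^{1,p}_0(\Omega),\quad \mathcal U\in U_{ad}.\tag{1.3}$$

Control problems in coefficients need not have solutions [13]. In [3, 9], existence is recovered by constraining the divergence of the columns of $\mathcal U$, and [9] describes these solenoidal controls as slightly more regular than arbitrary bounded matrices. We ask whether the states inherit this regularity. We impose the strongest form of the constraint, $\operatorname{div}\mathcal U=0$.

For general measurable coefficients, solutions belong to $W^{1,r}_{loc}\cap C^{0,\gamma}_{loc}$ for some $r>p$ and $\gamma>0$ depending on the ellipticity ratio. Our question is the following. *Can $r>p$ or $\gamma>0$ be chosen independently of this ratio when the control is solenoidal?*

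There are reasons to expect so. Under the constraint every affine function solves the homogeneous equation, and for $p=2$ the operator is also in nondivergence form. Hence, for $p=2$, gradients are Hölder continuous in the plane [5, Theorem 12.4], and in higher dimensions second derivatives can be estimated under a Cordes condition, as in the work of Owhadi and Zhang [14]. For $\mathcal U=I$ and $p\ge2$, solutions are locally Lipschitz in every dimension [2].

The known examples of low regularity do not impose the constraint. In divergence form they go back to Meyers [12], Piccinini and Spagnolo [15] and Kellogg [8]. Recent ones are due to Guerra [7] and, for equations with $p$-growth, to Baroni [1]. In nondivergence form, Safonov [16] showed that the Hölder exponent can be arbitrarily small for $N\ge3$, and Le, Sun and Tran [11] disproved the $W^{1,1}$ estimate. Their example cannot be solenoidal, because the constraint yields a $W^{1,2}$ estimate. The closest published example known to us that respects the constraint comes from the minimal cone of Lawson and Osserman [10] over $\mathbb R^4$. Its solutions are not $C^1$, but they are Lipschitz.

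We prove that for $N\ge3$ the answer is negative for integrability whenever $1<p<\infty$, and negative for Hölder continuity whenever $p\le N$. For $p>N$, Morrey's embedding already gives a fixed Hölder exponent. Our matrices are explicit and diagonal, and their diagonal entries take only two values.

A diagonal matrix is solenoidal when its $i$-th entry does not depend on $x_i$. A highly conducting phase must therefore be an infinite cylinder that conducts along its axis. In dimension three and higher, cylinders with different axes can touch in a small set. For $p\le N$ we arrange that a *jump of the potential* between two cylinders survives down to all scales. For $p>N$ we arrange that a *current* survives along a chain of cubes. Small contact sets between good conductors are familiar from [8], and stiff fibres from homogenization [4]. We also use Widman's hole-filling argument [17], whose constant must here be kept independent of the contrast.

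The results are stated in Section 3. Sections 4 and 5 contain the two constructions, and auxiliary proofs are collected in the Appendix.

## 2. Notation and preliminaries

Throughout, $1<p<\infty$, $q=p/(p-1)$ and $\phi(s)=|s|^{p-2}s$, so that $[\xi^{p-2}]\xi=(\phi(\xi_1),\dots,\phi(\xi_N))$. Distances are taken in the maximum norm, and $\langle v\rangle_Q$ is the mean of $v$ over $Q$.

*Admissible matrices.* For $p\ge2$, the class $M_p^{\alpha,\beta}$ of [9] consists of the measurable symmetric matrices $\mathcal U=[a_{ij}]$ with $|a_{ij}|\le\beta$ such that, almost everywhere and for all $\xi,\eta\in\mathbb R^N$,

$$\big(\mathcal U([\xi^{p-2}]\xi-[\eta^{p-2}]\eta),\xi-\eta\big)\ge0,\qquad \big(\mathcal U[\xi^{p-2}]\xi,\xi\big)\ge\alpha\sum_i|\xi_i|^p .$$

We call $\mathcal U$ *solenoidal* if its columns are divergence free.

**Remark 2.1.** For $p>2$ every such matrix is diagonal, so an example has no other choice. Indeed, take $\eta=e_j$ and $\xi=e_j+sw$, and let $s\to0$. This gives $w_j\sum_ia_{ij}w_i\ge0$ for all $w$, whence $a_{ij}=0$ for $i\ne j$.

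**Definition 2.1.** Let $K>1$. A *$K$-control* is a matrix $\operatorname{diag}(a_1,\dots,a_N)$ on $\mathbb R^N$ in which each $a_i$ is measurable, takes values in $\{1,K\}$, and does not depend on $x_i$.

A $K$-control is solenoidal, and it belongs to $M_p^{1,K}$ when $p\ge2$. We write

$$\Lambda=K^{1/p},\qquad e(u)=\sum_ia_i|\partial_iu|^p,\qquad \sigma_i=a_i\phi(\partial_iu),$$

and consider weak solutions $u\in W^{1,p}$ of

$$\operatorname{div}\big(\mathcal U[(\nabla u)^{p-2}]\nabla u\big)=0,\tag{2.1}$$

that is, of $\operatorname{div}\sigma=0$. They are locally bounded [6, Chapter 7].

Both constructions use the next two lemmas, which are proved in the Appendix.

**Lemma 2.1.** *For every $A>0$ there is $\theta=\theta(A,p)\in(0,1)$ with the following property. If $0\le E'\le E$, $R\ge0$ and*
$$E'\le \tfrac14E+A(E-E')^{1/q}E^{1/p}+R,$$
*then $E'\le\theta E+R$.*

**Lemma 2.2.** *Let $m>1$ and $\theta,\varepsilon\in(0,1)$. There is $\nu_0=\nu_0(m,\theta,\varepsilon)>0$ with the following property. Suppose that $M,\nu>0$, $M\nu\le\nu_0$, and that nonnegative sequences $\mathcal E_n$, $j_n$ satisfy*
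$$\mathcal E_0\le Mj_0^m,\qquad \mathcal E_{n+1}\le\theta\mathcal E_n+Mj_n^m,\qquad j_{n+1}\ge j_n-(\nu\mathcal E_n)^{1/m}.$$
*Then $j_n\ge(1-\varepsilon)^nj_0$ for all $n$.*

## 3. Setting of the problem and main results

**Theorem 3.1.** *Let $N\ge3$, $1<p<\infty$, $r>p$ and $\gamma\in(0,1)$. There exist $K>1$, a $K$-control $\mathcal U$, an open box $Q\subset\mathbb R^N$ and a weak solution $u\in W^{1,p}(Q)$ of (2.1) such that*
$$\nabla u\notin L^r_{loc}(Q).$$
*If $p\le N$, they can be chosen so that also $u\notin C^{0,\gamma}_{loc}(Q)$.*

The theorem follows from Propositions 4.1 and 5.1. It settles the question about Hölder exponents in the whole range of [9].

**Corollary 3.1.** *Let $p\ge2$ and $N\ge2$. The following are equivalent:*

1. *there is $\gamma=\gamma(N,p)>0$ such that, for all $0<\alpha\le\beta$ and all solenoidal $\mathcal U\in M_p^{\alpha,\beta}$, every weak solution of (2.1) belongs to $C^{0,\gamma}_{loc}$;*
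2. *$p>N$ or $N=2$.*

In the linear case, a priori estimates fail even for classical solutions.

**Corollary 3.2.** *Let $N\ge3$, $r>2$ and $\gamma\in(0,1)$. There exist $K>1$, boxes $Q'\Subset Q$, smooth functions $1\le a_{i,k}\le K$ with $\partial_ia_{i,k}=0$, and smooth solutions $u_k$ of*
$$\sum_ia_{i,k}\,\partial_i^2u_k=0\ \text{ in }Q,\qquad |u_k|\le1,$$
*such that $\|\nabla u_k\|_{L^r(Q')}\to\infty$ and $\|u_k\|_{C^{0,\gamma}(Q')}\to\infty$.*

Finally, optimality does not remove the singularities. Let $\Omega$ be a bounded open set. Let $U_{ad}$ consist of the solenoidal matrices in $M_p^{1,K}$ with nonnegative entries. This is the admissible set of [9] with $\xi_1=0$, $\xi_2=K$ and $Q_i=\{0\}$. We take the model nonlinearity $F(y,z)=\phi(y)+\phi(z)$ of that paper.

**Corollary 3.3.** *Let $N\ge3$ and $2\le p<r$, and let $B:L^q(\Omega)\to L^p(\Omega)$ be linear, bounded and injective. There are $K>1$, $f\in W^{-1,q}(\Omega)$ and $g\in L^p(\Omega)$ such that problem (1.1)–(1.3) with $z_d=0$ is solvable and all optimal triplets have the same state $y$. Moreover, $y\notin W^{1,r}_{loc}(Q')$ for a box $Q'\subset\Omega$ on which $f$ is bounded.*

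The corollaries are proved in the Appendix.

## 4. Singular states for $p\le N$

Let $N\ge3$ and $1<p\le N$. If $p<N$, fix $0<\kappa<\min\{1/2,N-p\}$. If $p=N$, set $\kappa=0$. Put

$$d=\frac{N-p-\kappa}{N-1}\in[0,1).$$

In this section $C$ depends only on $N$ and $p$, while $C_\kappa$ may also depend on $\kappa$. Neither depends on $K$.

### 4.1. The control

Let $\mathcal C\subset[0,1]$ be the standard two-piece Cantor set of dimension $d$, with $\mathcal C=\{0\}$ if $d=0$. Its natural probability measure $\mu_1$ gives mass comparable to $s^d$ to every interval of length $s\le1$ centred on $\mathcal C$. Set $\Sigma=\mathcal C^{N-1}$ and $\mu=\mu_1^{\otimes(N-1)}$.

Write $x=(x',t)$ with $x'\in\mathbb R^{N-1}$, and let $\Pi_h=\{|t|<h\}$. With $i$ ranging over $1,\dots,N-1$, define

$$\delta^+(x')=\max_{i\ne1}\operatorname{dist}(x_i,\mathcal C),\qquad \delta^-(x')=\max_{i\ne2}\operatorname{dist}(x_i,\mathcal C),\qquad W^\pm=\{\pm t>\delta^\pm(x')\}.$$

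We take

$$a_1=K\ \text{ on }W^+,\qquad a_2=K\ \text{ on }W^-,\qquad a_i=1\ \text{ in all other cases}.$$

The set $W^+$ is invariant in the direction $e_1$, and $W^-$ in the direction $e_2$. So this is a $K$-control, and $a_N\equiv1$.

Let $\delta=\max(\delta^+,\delta^-)=\operatorname{dist}(x',\Sigma)$ and $\varrho=\max(\delta,|t|)$. Put

$$\psi=\frac{b^-}{b^++b^-},\qquad b^\pm=(\delta^\pm\mp t)_+ .$$

Since $b^++b^-\ge\varrho$, we have

$$0\le\psi\le1,\qquad\psi=1\text{ on }W^+,\qquad \psi=0\text{ on }W^-,\qquad|\nabla\psi|\le C/\varrho .$$

In particular, $\nabla\psi$ vanishes wherever some $a_i$ equals $K$.

Suppose first that $p<N$. The part of $\Sigma$ in a cube of side $R$ is covered by $C_\kappa(R/s)^{(N-1)d}$ cubes of side $s\le R$. Summing over dyadic layers $\varrho\approx s$, we obtain, for $\xi\in\Sigma$ and $h\le1/8$,

$$\int_{|x-(\xi,0)|<2h}\varrho^{-p}\le C_\kappa h^{N-p},\qquad \int_{\Pi_{8h}\cap[-3,3]^N}\varrho^{-p}\le C_\kappa h^\kappa.\tag{4.1}$$

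Indeed, up to constants the two sums are $h^{(N-1)d}\sum_{s\le2h}s^\kappa$ and $\sum_{s\le8h}s^\kappa+h\sum_{s\ge8h}s^{\kappa-1}$. In this case we set $\chi_\rho=0$ and $M_K=1$.

Suppose now that $p=N$, so that $\varrho=|x|$. A point has zero $N$-capacity. Hence, for each $\eta>0$, there is $\chi\in C_0^\infty((-1,1)^N)$ with $0\le\chi\le1$, $\chi=1$ near $0$ and $\int|\nabla\chi|^N\le\eta$. Put

$$\chi_\rho(x)=\chi\Big(\frac{x_1}{\Lambda\rho},\frac{x_2}\rho,\dots,\frac{x_N}\rho\Big).$$

Because $\psi=0$ on $W^-$, a change of variables gives

$$\int\psi^Ne(\chi_\rho)+\int_{\Pi_{8\rho}}(1-\chi_\rho)^N\varrho^{-N}\le C\eta\Lambda+C(\eta)=:M_K.\tag{4.2}$$

We may assume $M_K\ge1$. We let $\eta\to0$ so slowly as $K\to\infty$ that $M_K=o(\Lambda)$. Thus, in both cases,

$$M_K\Lambda^{d-1}\to0\quad\text{as }K\to\infty.\tag{4.3}$$

### 4.2. Persistence of the jump

For $u\in W^{1,p}(\mathbb R^N)$ and $0<h\le1/8$, define

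$$Q_h^\pm(x')=\{z:\ |z'-x'|<h,\ 6h<\pm z_N<8h\},\qquad m_h^\pm(x')=\langle u\rangle_{Q_h^\pm(x')},$$

$$J_h=m_h^+-m_h^-,\qquad j(h)=\|J_h\|_{L^p(\mu)},\qquad E(h)=\int_{\Pi_h}e(u).$$

The functions $m_h^\pm$ are bounded and Lipschitz, and they belong to $W^{1,p}(\mathbb R^{N-1})$. For $\xi\in\Sigma$, let

$$\omega_h(\xi)=\sup_{|x'-\xi|\le2h}|J_h(x')-J_h(\xi)|+|J_{h/2}(\xi)-J_h(\xi)|.$$

**Lemma 4.1.** *We have $\displaystyle\int\omega_h^p\,d\mu\le C_\kappa\Lambda^{d-1}h^{-\kappa}E(8h)$.*

*Proof.* Let $P^\pm(x')=\{z:\ |z'-x'|<3h,\ 3h<\pm z_N<8h\}$, and let

$$O^\pm(x')=\big\langle|u-\langle u\rangle_{P^\pm(x')}|^p\big\rangle_{P^\pm(x')}^{1/p}.$$

Every box entering $\omega_h(\xi)$ occupies a fixed fraction of $P^+(\xi)$ or of $P^-(\xi)$. Therefore $\omega_h\le C(O^++O^-)$. By symmetry it suffices to estimate $O^+$.

Fix $\hat\xi\in\mathcal C^{N-2}$, and put $G(s)=O^+(s,\hat\xi)$ and $H(s)=\langle e(u)\rangle_{P^+(s,\hat\xi)}$. Poincaré's inequality gives $G^p\le Ch^pH$. For every real $s$, the box $P^+(s,\hat\xi)$ lies in $W^+$. Differentiating the translates of $u$ in $L^p$, we get

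$$|G'|^p\le2^p\langle|\partial_1u|^p\rangle_{P^+(s,\hat\xi)}\le2^pK^{-1}H .$$

On an interval $I$ of length $\ell=\Lambda h$, it follows that

$$\sup_IG^p\le\frac C\ell\int_I\big(G^p+\ell^p|G'|^p\big)\,ds\le\frac{Ch^p}{\ell}\int_IH\,ds .$$

Since $\mu_1(I)\le C_\kappa\ell^d$, summation over a partition of $\mathbb R$ yields

$$\int G^p\,d\mu_1\le C_\kappa(\Lambda h)^{d-1}h^p\int_{\mathbb R}H\,ds .$$

Now integrate in $\hat\xi$. A given point belongs to $P^+(s,\hat\xi)$ for a set of $(s,\hat\xi)$ of measure at most $C_\kappa h^{1+(N-2)d}$, and $|P^+|\ge h^N$. The total power of $h$ is $p-N+(N-1)d=-\kappa$. ∎

The next lemma bounds the energy at a smaller scale in terms of the jump. It is essential that $k$ and $\theta$ depend on neither $\kappa$ nor $K$.

**Lemma 4.2.** *There are an integer $k\ge4$ and $\theta\in(0,1)$, depending only on $N$ and $p$, such that the following holds. If $u\in W^{1,p}(\mathbb R^N)$ solves (2.1) in $\Pi_h$, where $h\le 1/8$, then*
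$$E(2^{3-k}h)\le\big(\theta+C_\kappa\Lambda^{d-1}\big)E(8h)+C_\kappa M_Kh^\kappa j(h)^p .$$

*Proof.* Put $\rho=2^{3-k}h\le h/2$ and $E=E(8h)$, and drop the index $h$ from $m_h^\pm$ and $J_h$. In $\Pi_{2\rho}$ consider

$$v=m^-+\psi\,\big(J-J(0)\chi_\rho\big).$$

Outside the set $\Sigma\times\{0\}$, which has zero $(N-1)$-dimensional measure, $v$ is locally Lipschitz and

$$\nabla v=\big[\psi\nabla m^++(1-\psi)\nabla m^-\big]-J(0)\psi\nabla\chi_\rho+\big(J-J(0)\chi_\rho\big)\nabla\psi .\tag{4.4}$$

**Step 1.** We claim that

$$\int_{\Pi_{2\rho}}e(v)\le C\frac\rho hE+R,\qquad R=C_\kappa\Lambda^{d-1}E+C_\kappa M_Kh^\kappa j(h)^p .\tag{4.5}$$

If $x\in W^\pm\cap\Pi_{2\rho}$, then $Q_h^\pm(x')\subset W^\pm$, and the bracket in (4.4) equals $\nabla m^\pm$. Outside $W^+\cup W^-$ all coefficients equal $1$. By Jensen's inequality, the energy density of the bracket is therefore at most

$$C\langle e(u)\rangle_{Q_h^+(x')}+C\langle e(u)\rangle_{Q_h^-(x')} .$$

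Its integral over $\Pi_{2\rho}$ is at most $C(\rho/h)E$. By (4.2), the second term of (4.4) contributes at most $M_Kj(h)^p$.

For the third term, integration along vertical segments gives $\int|J|^p\,dx'\le Ch^{p-1}E$. Hence

$$\int_{\Pi_{2\rho}\cap\{\delta\ge h\}}|J|^p\varrho^{-p}\le C\frac\rho hE .$$

Let $p<N$. If $\delta(x')<h$, the set of $\xi$ with $|\xi-x'|<2h$ has $\mu$-measure at least $h^{(N-1)d}/C_\kappa$. By Fubini's theorem and (4.1),

$$\int_{\Pi_{2\rho}\cap\{\delta<h\}}|J|^p\varrho^{-p}\le C_\kappa h^\kappa\int\big(|J|+\omega_h\big)^p\,d\mu .$$

Lemma 4.1 now gives (4.5).

Let $p=N$. On $\{\delta\ge h\}$, the additional term $J(0)\chi_\rho$ contributes at most $C|J(0)|^N$. On $\{\delta<h\}$, the bound $|\nabla m^\pm|\le Ch^{-1}E^{1/N}$ gives

$$|J-J(0)\chi_\rho|\le Ch^{-1}E^{1/N}|x'|+|J(0)|(1-\chi_\rho).$$

By (4.2), this region contributes at most $C(\rho/h)E+CM_K|J(0)|^N$. Since $j(h)=|J(0)|$, the claim is proved. It also shows that $v\in W^{1,p}(\Pi_{2\rho})$.

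**Step 2.** Let $\zeta(t)$ equal $1$ for $|t|\le\rho$, vanish for $|t|\ge2\rho$, and be affine in between. Test (2.1) with $\zeta(u-v)$. Young's inequality and $a_N=1$ give

$$E(\rho)\le\int_{\Pi_{2\rho}}e(v)+\frac p\rho\int_{\Pi_{2\rho}\setminus\Pi_\rho}|\partial_tu|^{p-1}|u-v| .$$

In the last integral $\chi_\rho=0$, so $v$ is a convex combination of $m^+$ and $m^-$. Poincaré's inequality on boxes of size comparable to $h$ gives $\|u-m^\pm\|_{L^p(\Pi_{2\rho})}\le ChE^{1/p}$. Thus

$$E(\rho)\le C\frac\rho hE+C\frac h\rho\big(E-E(\rho)\big)^{1/q}E^{1/p}+R .$$

Choose $k$ so that the first term is at most $E/4$, and apply Lemma 2.1. ∎

**Proposition 4.1.** *Theorem 3.1 holds for $p\le N$.*

*Proof.* If $p<N$, take $\kappa$ so small that $2^{k\kappa}\theta<1$ and $\kappa<r-p$. For $p=N$ these inequalities already hold. Fix $\theta_1\in(2^{k\kappa}\theta,1)$.

Let $\zeta_0\in C_0^\infty((-3,3)^N)$ equal $1$ on $[-2,2]^N$, with $0\le\zeta_0\le1$. Choose $h_0\le1/8$, depending on $K$, such that $Kh_0\le h_0^\kappa$. Put $w=\zeta_0\psi(1-\chi_{h_0})$. By (4.1) or (4.2), $w\in W^{1,p}(\mathbb R^N)$ and

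$$\int_{\Pi_{8h_0}}e(w)\le C_\kappa M_Kh_0^\kappa+CKh_0\le C_\kappa M_Kh_0^\kappa .$$

Let $u$ minimize $\int_{\Pi_{h_0}}e(u)$ over $w+W_0^{1,p}(\Pi_{h_0})$, and set $u=w$ outside this slab. The minimizer exists by Poincaré's inequality in $t$, and it solves (2.1) in $\Pi_{h_0}$. Define

$$h_n=2^{-kn}h_0,\qquad \mathcal E_n=h_n^{-\kappa}E(8h_n),\qquad j_n=j(h_n).$$

For $\xi\in\Sigma$ we have $u=1$ on $Q_{h_0}^+(\xi)$ and $u=0$ on $Q_{h_0}^-(\xi)$. Hence $j_0=1$, and minimality gives $\mathcal E_0\le C_\kappa M_K$. For large $K$, Lemma 4.2 and $k$ applications of Lemma 4.1 give

$$\mathcal E_{n+1}\le\theta_1\mathcal E_n+C_\kappa M_Kj_n^p,\qquad j_{n+1}\ge j_n-\big(C_\kappa\Lambda^{d-1}\mathcal E_n\big)^{1/p}.$$

By (4.3) and Lemma 2.2, for every $\varepsilon\in(0,1)$ we can choose $K$ so that

$$j_n\ge(1-\varepsilon)^n\quad\text{for all }n.\tag{4.6}$$

Take $Q=(-1,2)^{N-1}\times(-h_0,h_0)$. If $u\in C^{0,\gamma}_{loc}(Q)$, then $j_n=O(h_n^\gamma)$. If $\nabla u\in L^r_{loc}(Q)$, we use Poincaré's inequality in the form

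$$|J_h(\xi)|^r\le C_r\,h^{r-N}\int_{|x-(\xi,0)|<8h}|\nabla u|^r\,dx .$$

Integration against $\mu$ gives $j_n^r=O(h_n^{r-p-\kappa})$. Both bounds contradict (4.6) once

$$1-\varepsilon>2^{-k\min\{\gamma,\,(r-p-\kappa)/r\}}.\qquad∎$$

## 5. Singular states for $p>N$

It suffices to treat $N=3$ and $p>3$. In higher dimensions we add variables on which nothing depends and set $a_i=1$ for $i>3$. Put

$$d_*=\frac{p-3}{p-1},\qquad\lambda_*=2^{-1/d_*}<\frac12,\qquad \lambda\in[\lambda_*/2,\lambda_*),\qquad \tau=2\lambda^{d_*}<1 .$$

In this section $C$ depends only on $p$, while $C_\lambda$ may also depend on $\lambda$. Neither depends on $K$. The indices $i,j,k$ always form a permutation of $1,2,3$.

### 5.1. The control

The interval $(0,1)$ is the *block* of generation $0$. Cut each block $S$ into five consecutive open intervals

$$I_S^-,\quad S_1,\quad I_S,\quad S_2,\quad I_S^+ .$$

The intervals $S_1$ and $S_2$ have length $\lambda|S|$ and are blocks of the next generation. The other three have equal length and are called *gaps*. Distinct gaps are disjoint. With unions taken over all gaps, define

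$$Y_i=\bigcup_I\{x:\ x_j,x_k\in I\},\qquad G=\bigcup_II^3 .$$

Set $a_i=K$ on $Y_i$ and $a_i=1$ elsewhere. This is a $K$-control, and $Y_i\cap Y_j=G$. Thus $G$ is a chain of cubes along the diagonal, inside which all three coefficients equal $K$.

To each block we attach a *star*, consisting of three arms, and a *current*:

$$T_S=\bigcup_{i=1}^3\big\{x:\ x_j,x_k\in S,\ \operatorname{dist}(x_i,S)<\Lambda|S|\big\},\qquad \Phi_S=\frac1{|I_S|}\int_{I_S^3}\sigma_3\,dx .$$

The stars $T_{S_1}$ and $T_{S_2}$ are disjoint subsets of $T_S$. Only gaps contained in $S$ affect the coefficients in $T_S$. Hence all stars, together with their coefficients, are similar to $T_{(0,1)}$.

In Lemmas 5.1–5.3 we take $S=(0,1)$ and write

$$I^\pm=I_S^\pm,\qquad u^\pm=\langle u\rangle_{(I^\pm)^3},\qquad Z_i^\pm=\{x_i\in S,\ x_j,x_k\in I^\pm\},\qquad E=\int_{T_S}e(u).$$

**Lemma 5.1.** *Every $u\in W^{1,p}(T_S)$ satisfies*

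$$\|u-u^-\|_{L^p(T_S)}+\Lambda\|u-u^\pm\|_{L^p(Z_i^\pm)}\le CE^{1/p},\tag{5.1}$$

$$|u^+-u^-|\le C_\lambda\Lambda^{-1}E^{1/p}.\tag{5.2}$$

*Proof.* On the $i$-th arm, let $\bar u(x_i)$ be the mean of $u$ over $x_j,x_k\in I^-$. Poincaré's inequality on the cross-sections gives $\|u-\bar u\|_p\le CE^{1/p}$. Since $a_i=K$ on the set over which we average, $\|\bar u'\|_p\le C\Lambda^{-1}E^{1/p}$. The arm has length at most $3\Lambda$, and $u^-$ is the mean of $\bar u$ over $I^-$. Hence $\|\bar u-u^-\|_p\le CE^{1/p}$, which bounds the first term of (5.1).

For the second term, apply Poincaré's inequality in $(I^\pm)^3$, where all coefficients equal $K$. Then integrate $\partial_iu$ along $Z_i^\pm$, where $a_i=K$.

For (5.2), note that $u$ is continuous on $[0,1]^3$. Passing from cube to cube through the corners on the diagonal, we get, for every $n\ge1$,

$$|u^+-u^-|\le\sum_I\operatorname*{osc}_{I^3}u+\sum_{S'\text{ of generation }n}\operatorname*{osc}_{(S')^3}u .$$

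By Morrey's inequality, the oscillation on a cube of side $\ell$ is at most $C\ell^{d_*/q}$ times the $L^p$ norm of $\nabla u$ on that cube. By Hölder's inequality, the second sum is $O(\tau^{n/q})$, and the first is at most $C\big(\sum_I|I|^{d_*}\big)^{1/q}\Lambda^{-1}E^{1/p}$. Finally, $\sum_I|I|^{d_*}\le3/(1-\tau)$. ∎

### 5.2. Persistence of the current

Choose $b\in C_0^\infty(S)$ with $0\le b\le1$, $|b'|\le C$ and $b=1$ on $S\setminus(I^-\cup I^+)$. With $b_i=b(x_i)$, put

$$\zeta^0=b_1b_2+b_2b_3+b_3b_1-2b_1b_2b_3,\qquad \Psi=\sum_i\int_{Z_i^+}\sigma_i\,\partial_i\zeta^0\,dx .$$

Then $0\le\zeta^0\le1$. Moreover, $\zeta^0=1$ if two of the $b_i$ equal $1$, and $\zeta^0=0$ if two of them vanish.

**Lemma 5.2.** *For fixed $\lambda$ there are numbers $\varepsilon_K$, tending to $0$ as $K\to\infty$, such that every solution of (2.1) in $T_S$ satisfies*
$$|\Phi_{S_1}-\Phi_S|+|\Phi_{S_2}-\Phi_S|+|\Psi+\Phi_S|\le\varepsilon_K\Lambda E^{1/q}.$$

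*Proof.* By homogeneity, it suffices to consider an arbitrary sequence of solutions with $E=1$ and $K\to\infty$. Extend $\sigma$ by zero outside $T_S$. Since $|\sigma_i|^q\le a_i^{q/p}e(u)$, a subsequence of $\sigma/\Lambda$ converges weakly in $L^q(\mathbb R^3)$ to a field $\hat\sigma$, and $\hat\sigma_i=0$ outside $Y_i$. The limit is divergence free in the open set $T_\infty$ of points with at least two coordinates in $S$.

Consider a half-cylinder $\{x_j,x_k\in I,\ x_i>\sup I\}$ or $\{x_j,x_k\in I,\ x_i<\inf I\}$. It meets neither $Y_j$ nor $Y_k$, so $\partial_i\hat\sigma_i=0$ in it. As $\hat\sigma_i\in L^q$, we conclude that $\hat\sigma_i=0$ there. Therefore

$$\hat\sigma=0\quad\text{a.e. outside }G.\tag{5.3}$$

For a gap $I$, let $\omega_I$ be the continuous function that equals $0$ to the left of $I$, equals $1$ to the right of $I$, and is affine on $I$. Test $\operatorname{div}\hat\sigma=0$ with $\zeta^0\omega_I(x_3)$, cut off far from $G$, where $I$ is one of $I_S,I_{S_1},I_{S_2}$. By (5.3), and because $\zeta^0=1$ on all cubes of $G$ other than $(I^\pm)^3$,

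$$\frac1{|I|}\int_{I^3}\hat\sigma_3+\int_{(I^+)^3}\hat\sigma\cdot\nabla\zeta^0=0 .$$

The first term is the limit of $\Phi_S/\Lambda$, $\Phi_{S_1}/\Lambda$ or $\Phi_{S_2}/\Lambda$, respectively. By (5.3), the second term is the limit of $\Psi/\Lambda$. ∎

**Lemma 5.3.** *There is $\theta=\theta(p)\in(0,1)$ such that, for each $\lambda$ and all sufficiently large $K$, every solution of (2.1) in $T_S$ satisfies*
$$E':=\int_{T_{S_1}\cup T_{S_2}}e(u)\le\theta E+C_\lambda\big(|\Phi_S|/\Lambda\big)^q .$$

*Proof.* Take a smooth function $0\le\eta\le1$ with compact support in $\{\operatorname{dist}(\cdot,S)<\Lambda\}$, such that $\eta=1$ where $\operatorname{dist}(\cdot,S)\le\Lambda/2$ and $|\eta'|\le C/\Lambda$. Put $\zeta=\zeta^0\eta(x_1)\eta(x_2)\eta(x_3)$. Then $\zeta\in C_0^\infty(T_S)$, and $\zeta=1$ on $T_{S_1}\cup T_{S_2}$.

We have $\partial_i\zeta^0=b'(x_i)(b_j+b_k-2b_jb_k)$, which vanishes on $Y_i\setminus(Z_i^+\cup Z_i^-)$. Consequently,

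$$a_i^{1/p}|\partial_i\zeta|\le C\ \text{ outside }Z_i^+\cup Z_i^-,\qquad a_i^{1/p}|\partial_i\zeta|\le C\Lambda\ \text{ on }Z_i^\pm .$$

Let $w_i=u-u^+$ on $Z_i^+$, and $w_i=u-u^-$ elsewhere. By (5.1), $\|a_i^{1/p}w_i\,\partial_i\zeta\|_p\le CE^{1/p}$. Testing (2.1) with $\zeta(u-u^-)$ gives

$$E'\le\int\zeta\,e(u)=-\sum_i\int w_i\,\sigma_i\,\partial_i\zeta-(u^+-u^-)\Psi .$$

Since $\nabla\zeta=0$ on the two smaller stars, Hölder's inequality bounds the sum by $C(E-E')^{1/q}E^{1/p}$. By (5.2), Lemma 5.2 and Young's inequality, for large $K$ we have

$$|(u^+-u^-)\Psi|\le C_\lambda E^{1/p}\,\frac{|\Phi_S|}{\Lambda}+C_\lambda\varepsilon_KE\le\frac14E+C_\lambda\Big(\frac{|\Phi_S|}{\Lambda}\Big)^q .$$

Lemma 2.1 completes the proof. ∎

**Proposition 5.1.** *Theorem 3.1 holds for $p>N$.*

*Proof.* Fix $\lambda$ so close to $\lambda_*$ that $\tau>\theta$ and $\tau>4^{-(1-p/r)}$.

**Step 1.** We construct a solution that carries a current. Let $S=(0,1)$ and $\Omega_K=(-\Lambda,\Lambda+1)^3$. Let $u$ minimize

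$$\frac1p\int_{\Omega_K}e(u)-\Lambda(u^+-u^-)\quad\text{over }W_0^{1,p}(\Omega_K).$$

Then $\int\sigma\cdot\nabla\varphi=\Lambda(\varphi^+-\varphi^-)$ for all $\varphi\in W_0^{1,p}(\Omega_K)$. Taking $\varphi=u$ and using (5.2), we get $\int e(u)\le C_\lambda$.

The sources lie in the cubes $(I^\pm)^3$, which meet none of the half-cylinders in the proof of Lemma 5.2. Hence every weak limit of $\sigma/\Lambda$ as $K\to\infty$ satisfies (5.3). Testing with $\omega_{I_{S_1}}(x_3)$, cut off far from $G$, shows that $\Phi_{S_1}/\Lambda\to1$.

The function $u$ solves (2.1) in $T_{S_1}$. We rescale $S_1$ to $(0,1)$ and keep the name $u$. For all large $K$ this gives a solution in $T_{(0,1)}$ with

$$\int_{T_{(0,1)}}e(u)\le C_\lambda,\qquad \Phi_{(0,1)}\ge\Lambda/C_\lambda.\tag{5.4}$$

**Step 2.** With sums taken over the blocks of generation $n$, define

$$\mathcal E_n=\tau^{-n}\sum_S\int_{T_S}e(u),\qquad j_n=\frac1\Lambda\Big(2^{-n}\sum_S|\Phi_S|^q\Big)^{1/q}.$$

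When a block $S$ is rescaled to unit length, both the energy and the current are multiplied by $|S|^{p-3}$. So Lemmas 5.2 and 5.3 hold for every block, with $|S|^{d_*/q}\Phi$ in place of each current $\Phi$. Since $|S|^{d_*}=2^{-n}\tau^n$, summation and Minkowski's inequality give

$$\mathcal E_{n+1}\le\frac\theta\tau\,\mathcal E_n+C_\lambda j_n^q,\qquad j_{n+1}\ge j_n-\varepsilon_K\mathcal E_n^{1/q}.$$

By (5.4), $j_0>0$ and $\mathcal E_0\le C_\lambda j_0^q$. Choose $\varepsilon>0$ such that $\tau(1-\varepsilon)^q>4^{-(1-p/r)}$. For large $K$, Lemma 2.2 with $m=q$ yields $j_n\ge(1-\varepsilon)^nj_0$.

**Step 3.** Let $G_n$ be the union of the cubes $I_S^3$ over the blocks of generation $n$. All the $G_n$ lie in one compact subset $A$ of $Q=(0,1)^3$, and $|G_n|\le(2\lambda^3)^n\le4^{-n}$. If $\nabla u\in L^r(A)$, two applications of Hölder's inequality give

$$\tau^nj_n^q\le C_\lambda\int_{G_n}e(u)\le C_\lambda K\,\|\nabla u\|_{L^r(A)}^p\,4^{-n(1-p/r)} .$$

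This contradicts Step 2 as $n\to\infty$. ∎

**Remark 5.1.** We have not determined the optimal dependence of the exponents on $K$, or the best contrast-independent Hölder exponent when $p>N$. Gradient integrability for $N=2$ and $p\ne2$ is also not treated here.

## 6. Appendix

### 6.1. Proof of Lemma 2.1

Young's inequality bounds the middle term by $E/4+A'(E-E')$, where $A'=A'(A,p)$. Hence $(1+A')E'\le(\tfrac12+A')E+R$. ∎

### 6.2. Proof of Lemma 2.2

Decreasing $\varepsilon$, we may assume that $(1-\varepsilon)^m\ge(1+\theta)/2$. Put $\nu_0=\varepsilon^m(1-\theta)/2$ and $L=2M/(1-\theta)$. Then $\nu L\le\varepsilon^m$ and $\mathcal E_0\le Lj_0^m$. If $\mathcal E_n\le Lj_n^m$, then $j_{n+1}\ge(1-\varepsilon)j_n$, and

$$\mathcal E_{n+1}\le(\theta L+M)j_n^m=\frac{1+\theta}2\,Lj_n^m\le Lj_{n+1}^m .$$

The assertion follows by induction. ∎

### 6.3. Proof of Corollaries 3.1 and 3.2

Let $p=2$, and let $u$ solve (2.1) with a solenoidal matrix $\mathcal U$. Work in a slightly smaller box, where $u$ is bounded. The mollifications $\mathcal U_k$ are solenoidal and have the same ellipticity bounds. They are diagonal if $\mathcal U$ is.

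Let $u_k$ solve the equation with matrix $\mathcal U_k$ and the boundary values of $u$. Then $u_k$ is smooth in the interior, $\mathcal U_k:D^2u_k=0$, and $\sup|u_k|\le\sup|u|$. Moreover,

$$\|\nabla(u_k-u)\|_2\le\alpha^{-1}\|(\mathcal U_k-\mathcal U)\nabla u\|_2\to0 .$$

Apply this to the solution of Theorem 3.1, normalized so that $|u|\le1$. Lower semicontinuity of the norms gives Corollary 3.2.

If $N=p=2$, the $u_k$ satisfy interior $C^{1,\delta}$ estimates, with $\delta>0$, that depend only on the ellipticity bounds and on $\sup|u|$ [5, Theorem 12.4]. Hence $u$ is locally Lipschitz. If $p>N$, Morrey's embedding gives $\gamma=1-N/p$. In the remaining cases $N\ge3$ and $p\le N$, and Theorem 3.1 excludes every $\gamma>0$. This proves Corollary 3.1. ∎

### 6.4. Proof of Corollary 3.3

Take $\mathcal U$, $u$ and $Q$ from Theorem 3.1. After a translation and a dilation, $Q\Subset\Omega$. Choose a box $Q'\Subset Q$ with $\nabla u\notin L^r_{loc}(Q')$, and $\zeta\in C_0^\infty(Q)$ equal to $1$ on $Q'$. Put $y=\zeta u$, define $f$ by (1.3), and let $g=B\phi(y)$. On $Q'$ we have $f=\phi(u)$, which is bounded.

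The triplet $(\mathcal U,y,0)$ is admissible and has zero cost. Any optimal triplet $(\widetilde{\mathcal U},\tilde y,\tilde z)$ therefore has $\tilde z=0$, and (1.2) gives $B\phi(\tilde y)=B\phi(y)$. Since $B$ is injective, $\tilde y=y$. ∎
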